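# Maximum Stable Throughput of Buffered Aloha with a Logarithmic Backoff Cutoff

Claude

*Autonomous unpublished manuscript*

*Abstract*—We study slotted Aloha with $n$ buffered nodes, Bernoulli arrivals and $K$-exponential backoff, with no independence approximation. Fix any retransmission factor $q\in(0,1)$. For equal input rates and a finite cutoff phase $K\ge\kappa(q)\ln n$, we prove that the supremum of the stable loads equals the saturation throughput and is $1-O(n^3q^K)$. Stability is established on an interval of loads just below this value, whose length we do not estimate. The order $\ln n$ is optimal, because the maximum stable throughput tends to zero when $nq^K\to\infty$. For a larger finite cutoff, $K\ge C(q)\,n\ln n\,\ln(n/\varepsilon)$, we prove stability for all input rates with sum at most $1-\varepsilon$. Both results include truncated binary exponential backoff.

*Index Terms*—Slotted Aloha, truncated exponential backoff, interacting queues, channel capture, stability

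## I. INTRODUCTION

Backoff lets nodes share a channel using only the outcomes of their own transmissions. In $K$-exponential backoff, a head-of-line (HOL) packet that has collided $b$ times is sent with probability $q^{\min(b,K)}$. The basic design question is how much traffic a given retransmission factor $q$ and cutoff phase $K$ can carry.

Lee and Dai [1] answered this question under the approximation that the $n$ queues are independent. Their absolute stable region requires $q=O(1/n)$ at a fixed load. Its maximum throughput is about $e^{-1}$ for $K=1$, about $\ln(n^{1-1/K})/n^{1-1/K}$ for large finite $K$, and about $(\ln n)/n$ for $K=\infty$. Weaker notions of stability restore $e^{-1}$ when $K=\infty$. They left open how $K$ should be matched to $n$.

Rigorous results for a fixed $q$ mostly concern $K=\infty$. Goodman et al. [2] proved that binary exponential backoff ($q=1/2$) is stable at very small loads. Al-Ammal et al. [3] extended this to loads of order $n^{-a}$ for any $a>3/4$. Håstad et al. [4] showed that, with equal input rates, it is unstable above $0.567+1/(4n-2)$. They also proved that a different protocol, superlinear polynomial backoff, is stable at every load below 1. With an infinite population, backoff is unstable at every positive load [5], [6].

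A second line of work concerns saturated networks, in which one node can capture the channel. Barletta and Borgonovo [7] proved that for $K=\infty$ such a node can keep the channel forever. Their stability result for buffered nodes assumes a first-transmission probability below $q$, which excludes the present protocol. Combes et al. [8] study related metastable behavior, and [9] uses capture to raise the saturation throughput of other backoff rules.

This paper treats the exact buffered model with a finite cutoff. We call a network *stable* if it has a stationary distribution with finite mean queue lengths. For equal input rates, the *maximum stable throughput* $\hat\lambda_{\max}$ is the supremum of the stable aggregate rates. The results below hold for every fixed $q\in(0,1)$ and every $n\ge2$, with constants that depend only on $q$.

**Logarithmic cutoff (Theorem 3):** If the input rates are equal and $\kappa\ln n\le K<\infty$, then
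$$\hat\lambda_{\max}=\theta\ge1-Cn^3q^K,$$
where $\theta$ is the saturation throughput. The elementary Theorem 1 shows that the order $\ln n$ cannot be lowered.

**Large cutoff (Theorem 4):** If the input rates, equal or not, sum to at most $1-\varepsilon$, and $Cn\ln n\,\ln(n/\varepsilon)\le K<\infty$, then the network is stable.

Thus the protocol of [1] is not limited to throughput $e^{-1}$, and a finite cutoff does not force $q$ to decrease with $n$. Truncation also lifts binary exponential backoff above the instability bound of [4].

Theorem 3 has a limitation. It proves stability on an interval $(\theta-\eta,\theta)$, with no estimate of $\eta>0$. Stability is not known to be monotone in the load, and we prove it for all smaller loads only under the hypothesis of Theorem 4.

The main step is to show that the channel is recaptured quickly from any configuration of phases. We use the drift of the backoff windows, a device from [2], [4], inside a logarithmic potential averaged over many scales. Lemma 3 is a quantitative relative of [7, Lemma III.4]. Testing stability on systems with some infinite queues is classical [10], [11]. Lemma 8 is analogous to a boundary property of reflected Brownian motion [12].

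Section II sets up the model. Sections III and IV estimate how long a capture lasts and how soon the next one begins. Sections V and VI prove the two stability theorems, and Section VII concludes. We use the following notation:

- $r=1/q$, $W=r^K$, $\delta=n/W$
- $\lambda_i$, $\hat\lambda$: input rate of node $i$, and the sum of these rates
- $Q_i$, $b_i$, $w_i=r^{b_i}$: queue length, phase and window of node $i$
- $x_i$, $\sigma_i$: probabilities that node $i$ transmits, and that it succeeds, given the current state
- $\sigma=\sum_i\sigma_i$, $\iota=\prod_i(1-x_i)$: probabilities of a success and of an idle slot
- $\theta$, $s=\theta/n$: saturation throughput of the network and of one node

## II. PRELIMINARY ANALYSIS

### A. Buffered Aloha with Backoff

Let $n\ge2$ and $1\le K<\infty$. In each slot the nonempty nodes transmit independently, node $i$ with probability $x_i=q^{b_i}$. An empty node has $b_i=0$ and $x_i=0$. A sole transmitter removes one packet and returns to phase 0. In a collision, each transmitter moves to phase $\min(b_i+1,K)$. At the end of the slot, node $i$ receives a packet with probability $\lambda_i<1$, independently of everything else. A slot without a success is *wasted*.

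The queue lengths and phases form a Markov chain, and slot $t$ takes $X_t$ to $X_{t+1}$. The drift of a function $f$ is
$$\Delta f(z)=E[f(X_{t+1})-f(X_t)\mid X_t=z].$$
Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $q$ and may change from line to line.

### B. A Stability Criterion

We also allow $Q_i=\infty$, regarded as the limit of large queue lengths. The state space is then compact. The kernel is Feller, meaning that it maps continuous functions to continuous functions. The set of infinite queues does not change with time. The next two lemmas are standard in substance.

**Lemma 1.** *Let $P$ be a Feller kernel on a compact metric space, $Y$ a closed absorbing set, and $f$ a continuous function. Suppose that $\pi(f)>0$ for every stationary law $\pi$ on $Y$. Then, for some $M$, the function $\sum_{k<M}P^kf$ has a positive lower bound on a neighborhood of $Y$.*

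Proof: Otherwise, for every $M$ there is $z_M\in Y$ at which the sum is nonpositive. Any weak limit point of $M^{-1}\sum_{k<M}P^k(z_M,\cdot)$ is a stationary law $\pi$ on $Y$ with $\pi(f)\le0$. □

**Lemma 2.** *Suppose that $\pi(\sigma)>\hat\lambda$ for every stationary law $\pi$ under which the infinite queues form a fixed nonempty set. Then the network is stable.*

Proof: Apply Lemma 1 to $f=\sigma-\hat\lambda$ and the set $Y$ of states with an infinite queue. The complement of an open neighborhood of $Y$ is compact and discrete, hence finite. So $\sum_iQ_i$ has uniformly negative $M$-step drift outside a finite set.

Its increments are bounded. For small $\gamma>0$, the expectation of $\exp(\gamma\sum_iQ_i)$ therefore contracts by a fixed factor in $M$ steps, outside that set. The empty state is reachable from every finite state. Foster's criterion [13] now gives a stationary law under which $\sum_iQ_i$ has an exponential moment. □

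### C. Saturation Throughput

When all queues are infinite, the phases form a finite chain. The vector $(K,\dots,K)$ is reachable from every state, so the stationary law is unique. Let $\theta$ be the stationary mean of $\sigma$. By symmetry, each node has throughput $s=\theta/n$.

**Theorem 1.** *With equal input rates, $\hat\lambda_{\max}\le\theta$. If $\delta=nq^K\ge1$, then $\theta\le\delta e^{1-\delta}$.*

Proof: Let the common input rate exceed $s$. In the saturated network, arrivals minus departures tend to infinity almost surely at every node. Hence, started in phases $(K,\dots,K)$ with long enough queues, the buffered network has positive probability of never emptying a queue. Such a state is reachable from the empty state, so the network is unstable.

In saturation, $g=\sum_ix_i\ge\delta$. Therefore $\sigma\le\sum_ix_ie^{x_i-g}\le ge^{1-g}\le\delta e^{1-\delta}$ when $\delta\ge1$. □

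## III. CHANNEL CAPTURE

A state is *held* if no queue is empty, exactly one node is in phase 0, and that node has an infinite queue. This node is the *holder*. A held state is *clean* if all other nodes are in phase $K$.

Start from a held state. An *upset* is a slot in which another node transmits while the initial holder is not in phase 0. Let $\zeta$ be the first upset. Before $\zeta$, the holder stays in phases 0 and 1, and no other node succeeds.

**Lemma 3.** *In the initial held state, let $Z=\sum\sqrt{x_k}$, summed over the nodes other than the holder with $b_k<K$. For every integer $T\ge1$,*
$$\Pr\{\zeta<T\}\le2r\Big(\frac{Z^2}{1-q}+\delta^2T\Big),\tag{1}$$
$$\Pr\{\zeta\ge T,\ X_T\text{ is clean}\}\ge1-C\Big(Z^2+\delta+\delta^2T+\frac{nW}T\Big).\tag{2}$$
*The expected number of wasted slots before $\zeta\wedge T$ is at most $r(nK+\delta T)$.*

Proof: Let $g_t$ be the sum of $x_k$ over the nodes other than the holder. It is nonincreasing before $\zeta$. A holder in phase 0 collides in slot $t$ with probability at most $g_t$. It retransmits after $r$ slots on average, so this collision leads to an upset with probability at most $rg_t$. Thus
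$$\Pr\{\zeta<T\}\le rE\sum_{t<\zeta\wedge T}g_t^2.$$
Before $\zeta$, node $k$ spends on average at most $r^b$ slots in each phase $b<K$. Hence
$$E\sum_{t<\zeta}x_k(t)^2\mathbf 1\{b_k(t)<K\}\le\sum_{b\ge b_k(0)}q^b=\frac{x_k(0)}{1-q}.$$
Nodes in phase $K$ contribute at most $\delta$ to $g_t$. Minkowski's inequality gives
$$\Big(E\sum_{t<\zeta\wedge T}g_t^2\Big)^{1/2}\le\frac Z{\sqrt{1-q}}+\delta\sqrt T,$$
and (1) follows.

Node $k$ spends on average at most $W/(r-1)$ slots below phase $K$ before $\zeta$. So the probability that $\zeta\ge T$ and $b_k(T)<K$ is at most $W/((r-1)T)$. The probability that $\zeta\ge T$ and the holder is in phase 1 at time $T$ is at most $\sum_{m\ge0}g_0(1-q)^m\le r(Z^2+\delta)$. This proves (2).

Before $\zeta\wedge T$, the other nodes make on average at most $nK+\delta T$ transmissions. Each costs at most one collision and, on average, at most $r-1$ idle slots. □

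## IV. RECOVERY TIME AND SATURATION THROUGHPUT

Lemma 3 lets a clean holder keep the channel for a time of order $W^2/n^2$. We now show that reaching a clean state takes only $O(nW)$ slots on average.

In this section all queues are infinite, except possibly that of one node $j$. Let $A$ be the set of nodes with infinite queues, and let $\sigma_A=\sum_{i\in A}\sigma_i$. Put $\xi=x_j$, or $\xi=0$ if there is no such node $j$. From time 1 onward, at most one node of $A$ is in phase 0. Lemmas 4 and 5 refer to states with this property.

Define
$$D=r-1-r\iota.$$
Some node other than $i$ transmits with probability $1-\iota-\sigma_i$. For $i\in A$, it follows that
$$\Delta w_i=(r-1)(1-\iota-\sigma_i)\mathbf 1\{b_i<K\}-\iota,$$
and therefore
$$D-(r-1)\sigma_i-(r-1)\mathbf 1\{b_i=K\}\le\Delta w_i\le D-(r-1)\sigma_i.\tag{3}$$
So $D$ is an upward drift shared by all windows. The next lemma bounds its time average from below, independently of $n$.

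**Lemma 4.** *There is a function $\Psi$, with $0\le\Psi\le CW$, such that $\Delta\Psi\le D-c+C\xi$.*

Proof: Let $m=\min_{i\in A}w_i$, attained at node $i$. If another node of $A$ succeeds, then $i$ was silent, so $w_i\ge r$, while the new minimum is 1. Together with (3), this gives
$$\Delta m\le D-(r-1)\sigma_A.\tag{4}$$

Next let $g=\sum_{i\in A}x_i$ and $V=1/g\le W$. A collision multiplies $V$ by at most $r$, and has probability at most $g(g+\xi)$. A success in $A$ leaves $V$ at most $\min(V,1)$, and has probability $\sigma_A\ge g\iota$. Other outcomes do not change $V$.

For $g\le1$ we obtain $\Delta V\le(r-1)(g+\xi)-\iota(1-g)$. For $g>1$ we have $\Delta V\le(r-1)/g$ and $\iota\le e^{-g}\le1/g$. In both cases,
$$\iota+\Delta V\le r\min(g,1/g)+r\xi.\tag{5}$$

Put $H=2r^2/(r-1)$. We have $1-x\ge(1-q)^{rx}$ for $0\le x\le q$, and at most one node of $A$ is in phase 0. Hence
$$\sigma_A\ge(1-\xi)(1-q)^{rH}/H\qquad\text{if }1/H\le g\le H.$$
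On this range $1\le C\sigma_A+\xi$. Outside it, $\min(g,1/g)\le1/H$. So (5) yields $\iota+\Delta V\le r/H+C(\sigma_A+\xi)$, that is,
$$r\Delta V\le D-\frac{r-1}2+C(\sigma_A+\xi).$$
Add the multiple of (4) that cancels $\sigma_A$, and divide by the resulting coefficient of $D$. The lemma follows, with $\Psi$ a positive combination of $V$ and $m$. □

The windows are bounded, so they cannot all keep rising. To exploit this, define for $w>0$
$$N_w=1+\sum_{i\in A}\frac w{w+w_i},\qquad N=N_{\sqrt W}.$$
At most $2N$ nodes of $A$ have windows of size $\sqrt W$ or less.

**Lemma 5.** *There is a function $\Phi$, with $0\le\Phi\le W\ln(n+1)$, such that*
$$\Delta\Phi\le-D+\frac{C\ln n}K+\frac CN.$$

Proof: Fix $w\le W$. Write $\varphi(v)=w/(w+v)$, $\varphi_i=\varphi(w_i)$ and $R_w=\sum_{i\in A}\varphi_i(1-\varphi_i)$. We use the identity
$$\varphi(v')-\varphi(v)=-\frac{\varphi(v)^2}w(v'-v)+\frac{w(v'-v)^2}{(w+v)^2(w+v')}.$$
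A window of size $v$ changes with probability at most $1/v$, and by at most $rv$. Therefore
$$w\Delta\varphi_i\le-\varphi_i^2\Delta w_i+r^2\varphi_i(1-\varphi_i).$$
Insert the lower bound in (3) and sum over $A$. We have $\sum_i\varphi_i^2=N_w-1-R_w$, and $\varphi_i^2\le\varphi_i(1-\varphi_i)$ when $b_i=K$. The result is $w\Delta N_w\le-DN_w+C(1+R_w)$. By concavity of the logarithm,
$$\Delta(w\ln N_w)\le-D+\frac C{N_w}+C\frac{R_w}{N_w}.\tag{6}$$

The last term is small at most scales. Indeed,
$$N_{rw}-N_w=\sum_{i\in A}\frac{(r-1)ww_i}{(rw+w_i)(w+w_i)}\ge(1-q)R_w.$$
Since $R_w\le N_w$, this implies $R_w/N_w\le C\ln(N_{rw}/N_w)$. The sum of these logarithms over $w=r^k$, $K/2\le k\le K$, telescopes to at most $\ln(n+1)$. Let $\Phi$ be the average of $w\ln N_w$ over these scales, and average (6), using $N_w\ge N$. □

From now until the end of Section V we assume $K\ge\kappa\ln n$, where $\kappa$ is sufficiently large in terms of $q$. Since $n\ge2$, this makes $K$ and $W/n^5$ exceed any required constant.

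**Lemma 6.** *Let $\tau$ be the first time at which the state is clean. Then $E\tau\le CnW$ in each of the following cases:*

1. *all queues are infinite;*
2. *initially $Q_j=0$, all other queues are infinite, and $1/(2n)\le\lambda_j\le1/n$.*

Proof: For a constant $M$, call a time $t\ge1$ *sparse* if $N\le M$ and $\xi<1$. Let $S$ be the number of sparse times before $\tau$. We first prove that
$$E\tau\le CW\ln n+C\,ES.\tag{7}$$
By Lemmas 4 and 5, there are constants $c_1,C_1$ such that, for all large $\kappa$ and $M$,
$$\Delta(\Psi+\Phi)\le-c_1+C_1\xi+C_1\mathbf 1\{\text{sparse}\}.\tag{8}$$
The expected sum of $\xi$ is the expected number of transmissions of node $j$. For $L\le K$, each packet is transmitted at most $L$ times in phases below $L$. Since $j$ starts empty,
$$E\sum_{t<\tau\wedge T}\xi_t\le\Big(\frac Ln+q^L\Big)E(\tau\wedge T).$$
Choose constants $L$ and $n_0$ with $C_1(L/n_0+q^L)\le c_1/2$. For $n\ge n_0$, summing (8) and letting $T\to\infty$ proves (7).

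To cover $n<n_0$, take $M\ge n_0$. Then every time $t\ge1$ with $\xi<1$ is sparse. Each packet of $j$ accounts for only one slot with $\xi=1$, and $\lambda_j\le1/2$. So (7) holds again.

It remains to bound $ES$. Fix a large constant $J$. At a sparse time, let $i$ be a node of $A$ with the smallest phase, and consider the following sequence of $2J+1$ slots.

- In the first slot, $i$ alone transmits. Node $j$, if present, receives a packet.
- Then come $J$ pairs of slots. In the first slot of a pair, the transmitters are exactly $i$ and the other nodes in phases below $J$. In the second, $i$ alone transmits.

At the start no node other than $i$ transmits with probability 1. All but at most $2M+1$ nodes have windows above $\sqrt W\ge r^J$, and these are jointly silent in a slot with probability at least $1/2$. The first slot therefore has probability at least $c/(nW)$, and each later slot has probability at least $c$. So the sequence has probability at least $p=c/(nW)$.

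It ends in a held state with $Z\le(2M+1)q^{J/2}+nW^{-1/4}$. Take $T_1=\lceil C_2nW\rceil$. If $J$ and $C_2$, and then $\kappa$, are large, (2) shows that the state is clean $T_1$ slots later with probability at least $1/2$.

Begin a trial at each sparse time not covered by an earlier trial. A trial lasts $2J+1$ slots, and is extended by $T_1$ slots if the sequence occurs. Given the past, its expected length is at most $2((2J+1)/p+T_1)$ times its probability of ending in a clean state. At most one trial begun before $\tau$ ends in a clean state. Hence
$$ES\le2\big((2J+1)/p+T_1\big)\le CnW.\qquad\square$$

**Theorem 2.** *If $\kappa\ln n\le K<\infty$, then $\theta\ge1-Cn^3q^K$.*

Proof: Start the saturated network in a clean state, and let $\tau^+\ge1$ be the next clean time. With probability at least $1-\delta$, the holder succeeds and $\tau^+=1$. Otherwise, within $r$ slots on average, either the state is clean again or an upset occurs. The upset has probability at most $r\delta$. By Lemma 6,
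$$E\tau^+\le1+\delta(r+r\delta\cdot CnW)\le1+Cn^3/W.\tag{9}$$
All clean states are equivalent by symmetry. The renewal-reward theorem gives $\theta\ge(1-\delta)/E\tau^+$. □

In particular, we may assume $1/(2n)\le s\le1/n$, $\delta\le1/8$ and $E\tau^+\le3/2$.

## V. MAXIMUM STABLE THROUGHPUT

Theorem 2 does not by itself imply stability, because an empty node changes the way the other nodes back off. We now measure this effect. Throughout the section, all input rates equal $\lambda\in[s/2,s]$.

### A. The Boundary Chain

The saturated phase chain has one recurrent class. Its Poisson equation
$$\sigma_i-s+\Delta h_i=0\tag{10}$$
therefore has a solution $h_i$, a function of the phases, which is unique up to a constant. By symmetry, $h_i$ takes the same value at all clean states whose holder is not $i$. We normalize this value to 0.

Let $h^*$ be the value at the clean state with holder $i$. Let $p^*$ be the probability that the next clean state has the same holder. Stopping (10) at $\tau^+$ gives
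$$(1-p^*)h^*\ge1-\delta-sE\tau^+>0.$$
So $h_i\ge0$ at all clean states, and $\sum_ih_i=h^*$ there. Stopping (10) at $\tau$ and using Lemma 6, we obtain, for all phase vectors,
$$h_i\ge-CnW,\qquad\Big|\sum_ih_i-h^*\Big|\le CnW.\tag{11}$$

Return to the buffered network, and define
$$y_i=Q_i-h_i,\qquad\ell_i=s-\sigma_i-\Delta h_i.$$
The function $\ell_i$ depends only on the phases and on which queues are empty. It is continuous and does not depend on $\lambda$. By (10), it vanishes outside the *boundary* $B$, the set of states with an empty queue. For a finite queue,
$$\Delta y_i=\lambda-s+\ell_i.\tag{12}$$

From any state with a finite queue $j$, the chain reaches $B$ almost surely. To see this, note that $y_j$ stopped on $B$ is a supermartingale bounded below, so it converges. But the random arrival makes each increment of $y_j$ at least $1/2$ in absolute value with conditional probability at least $\min(\lambda,1-\lambda)$.

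The successive visits to the compact set $B$ thus form the *boundary chain*, with kernel $\hat P_\lambda$. For continuous $f$, the function $\hat P_\lambda f(z)$ is jointly continuous on $B\times[s/2,s]$. Indeed, the contribution of returns within $T$ slots is continuous. The probability of a later return is continuous and decreases to 0, uniformly by Dini's theorem.

### B. One Finite Queue

**Lemma 7.** *Let $\lambda=s$, and let $Q_j$ be the only finite queue. The boundary chain has a unique stationary law $\nu_j$. The numbers $a=\nu_j(\ell_j)$ and $a'=\nu_j(\ell_i)$, $i\ne j$, do not depend on $i$ or $j$, and*
$$a'<0<a,\qquad a+(m-1)a'>0\quad(1\le m\le n-1).\tag{13}$$

Proof: This boundary chain is finite. The state with $j$ empty and all other nodes in phase $K$ is reachable from every state. So $\nu_j$ is unique, and symmetry gives the independence of $i$ and $j$. It suffices to prove
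$$|a+(n-1)a'|<a/n.\tag{14}$$
Indeed, with $\omega=a+(n-1)a'$, (14) gives $a'=(\omega-a)/(n-1)<0$ and $a+(n-2)a'=(a+(n-2)\omega)/(n-1)>0$.

An *episode* starts at a visit to $B$ and ends at the next clean state. The next episode starts at the following visit to $B$. The initial states of the episodes form a finite Markov chain, which we start in a stationary law. Let the first episode be $[0,\tau)$, let $\alpha$ be the start of the second, and put
$$L_i=E\sum_{t<\tau}\ell_i(X_t).$$
Every visit to $B$ lies in an episode. By the ergodic theorem, $L_i$ is $\nu_j(\ell_i)$ times the mean number of visits per episode. So (14) is equivalent to $|\sum_iL_i|<L_j/n$.

We have $\sum_i\ell_i=\theta-\sigma-\Delta\sum_ih_i$. Lemma 6 and (11) give
$$\Big|\sum_iL_i\Big|\le CnW.\tag{15}$$

By (12) and stationarity,
$$L_j=E[y_j(\tau)-y_j(0)]=E[y_j(\tau)-y_j(\alpha)].$$
On $[\tau,\alpha]$, the process $y_j$ is a martingale bounded below. By (11), $y_j(\alpha)\le CnW$. Let $T=\lfloor c_2W^2/n^2\rfloor$ and $\rho=(\tau+T)\wedge\alpha$. Then $Ey_j(\rho)=Ey_j(\tau)$. By Fatou's lemma, the conditional mean of $y_j(\alpha)$ at time $\rho$ is at most $y_j(\rho)$. It is also at most $CnW$. Hence
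$$L_j\ge E\big(y_j(\rho)-CnW\big)^+.$$

For small $c_2$ and large $\kappa$, (2) shows that with probability at least $3/4$ there is no upset in these $T$ slots and $X_{\tau+T}$ is clean. On this event $j$ has not been served, so $\rho=\tau+T$, and $h_j=0$ at that time. By Chebyshev's inequality, $j$ receives at least $sT/2$ packets with probability at least $3/4$. Therefore
$$L_j\ge cW^2/n^3-CnW.$$
Since $W/n^5$ is large, this exceeds $n$ times the bound in (15). □

### C. Several Finite Queues

We use Davis's inequality [14]: a martingale $\mathcal M$ with $\mathcal M_0=0$ satisfies
$$E\sup_t|\mathcal M_t|\le C\,E\Big(\sum_t(\mathcal M_{t+1}-\mathcal M_t)^2\Big)^{1/2}$$
with an absolute constant $C$.

**Lemma 8.** *Let $\lambda=s$ and $2\le|F|\le n-1$. The boundary chain has no stationary law under which the set of finite queues is exactly $F$.*

Proof: We use induction on $|F|$. Within this proof, constants may depend on everything except the horizon $T$.

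*A submartingale.* Consider the compact set of states in $B$ whose queues outside $F$ are infinite. Let $Y$ be the subset on which some queue in $F$ is also infinite. Every stationary law on $Y$ is a mixture of the $\nu_j$, $j\in F$. This is immediate for $|F|=2$, and follows from the induction hypothesis otherwise.

Put $f=\sum_{j\in F}\ell_j$. By (13), $\nu_j(f)=a+(|F|-1)a'>0$. Lemma 1 provides $M$ such that $\sum_{k<M}\hat P_s^kf\ge0$ outside a finite set $\mathcal E$. Define on $B$ the bounded function
$$u=\sum_{k<M}\frac{M-1-k}M\,\hat P_s^kf,$$
which satisfies $f+\hat P_su-u=M^{-1}\sum_{k<M}\hat P_s^kf$. Off $B$, define $u$ as its expected value at the first visit to $B$.

On states whose set of finite queues is $F$, let $G=\sum_{j\in F}y_j+u$. This function has bounded increments, and
$$\Delta G=0\ \text{ off }B,\qquad\Delta G\ge0\ \text{ on }B\setminus\mathcal E.\tag{16}$$

Suppose that the stationary law exists. Let $z_0$ be the state with all nodes of $F$ empty and all other nodes in phase $K$. It is reachable from every state under consideration, so it is positive recurrent for the boundary chain. From any state reachable from $z_0$, the expected number of visits to $B$ before reaching $z_0$ is then finite.

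Choose a large $G_0$ that exceeds $G$ on $\mathcal E\cup\{z_0\}$. Start from a state $z$ reachable from $z_0$ with $G(z)>G_0$. Let $\gamma$ be the first time that $G\le G_0$, and let $v$ count the visits to $B$ before $\gamma$. Then $Ev<\infty$, and by (16),
$$G(X_{t\wedge\gamma})=G(z)+\mathcal M_t+\mathcal A_t,\qquad0\le\mathcal A_t\le Cv,\tag{17}$$
where $\mathcal M$ is a martingale with bounded increments, stopped at $\gamma$.

*Integrability of its maximum.* Let $y=(y_j)_{j\in F}$, with Euclidean norm $\|y\|$. The coordinates are bounded below and $G_0$ is large, so $cG\le\|y\|\le CG$ up to time $\gamma$.

Off $B$, the increment of $y$ has mean zero. The arrivals are independent of one another and of the transmissions. The component of the increment orthogonal to $y$ therefore has second moment at least $(|F|-1)s(1-s)>0$. A Taylor expansion of the norm, with error $O(\|y\|^{-2})$, gives before time $\gamma$
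$$\Delta\|y\|\ge c/G-C\mathbf 1_B.$$
Let $\gamma_T=\gamma\wedge T$ and $G_T^*=\max_{t\le\gamma_T}G(X_t)$. Summing the last inequality and using (17),
$$E\frac{\gamma_T}{G_T^*}\le E\sum_{t<\gamma_T}\frac1{G(X_t)}\le C\big(EG(X_{\gamma_T})+Ev\big)\le C.$$
Davis's inequality and (17) give $EG_T^*\le C(1+E\sqrt{\gamma_T})$. By the Cauchy–Schwarz inequality,
$$\big(E\sqrt{\gamma_T}\big)^2\le E\frac{\gamma_T}{G_T^*}\cdot EG_T^*\le C\big(1+E\sqrt{\gamma_T}\big).$$
So $E\sqrt{\gamma_T}$ and $EG_T^*$ are bounded in $T$. Hence $\gamma<\infty$ almost surely, and dominated convergence in (17) yields $EG(X_\gamma)\ge G(z)>G_0$. This contradicts the definition of $\gamma$. □

### D. Stability Below Saturation

**Theorem 3.** *For every $q\in(0,1)$ there are constants $\kappa$ and $C$ with the following property. Let $n\ge2$ and $\kappa\ln n\le K<\infty$, and let the input rates be equal. Then there is $\eta=\eta(n,K,q)>0$ such that the network is stable whenever $\theta-\eta<\hat\lambda<\theta$. Consequently,*
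$$\hat\lambda_{\max}=\theta\ge1-Cn^3q^K.\tag{18}$$

Proof: Suppose that the network is not stable along a sequence of rates $\lambda^{(k)}<s$ tending to $s$. By Lemma 2, there are stationary laws $\pi_k$, each with a fixed nonempty set of infinite queues, such that $\pi_k(\sigma)\le n\lambda^{(k)}$. Passing to a subsequence, we may assume that this set is the same set $A$ for all $k$. Its complement $U$ is nonempty, since $n\lambda^{(k)}<\theta$.

A stationary finite queue has mean increment zero, so $\pi_k(\sigma_j)=\lambda^{(k)}$ for $j\in U$. Along a further subsequence, one fixed $i\in A$ has $\pi_k(\sigma_i)\le\lambda^{(k)}$. Drifts of bounded functions have stationary mean zero. Hence
$$\pi_k(\ell_i)\ge\pi_k(\ell_j)=s-\lambda^{(k)}>0\qquad(j\in U).$$
Thus $\pi_k(B)>0$, and $f=\sum_{j\in U}(\ell_j-\ell_i)$ has nonpositive mean under $\pi_k(\cdot\mid B)$.

These conditional laws are stationary for the boundary chains. By joint continuity, a weak limit point $\nu$ is stationary for $\hat P_s$. Under $\nu$ the queues in $A$ are infinite, and $\nu(f)\le0$.

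By Lemma 8, $\nu$ is a mixture of the laws $\nu_j$, $j\in U$. By Lemma 7, each has $\nu_j(f)=a-a'>0$. This contradiction proves the existence of $\eta$. Theorems 1 and 2 then give (18). □

**Corollary 1.** *Fix $q$, take equal input rates, and let $n\to\infty$. If $K=\lceil\kappa\ln n\rceil$ with $\kappa$ large enough, then $\hat\lambda_{\max}\to1$. If $K-\log_{1/q}n\to-\infty$, then $\hat\lambda_{\max}\to0$.*

Proof: Apply Theorems 3 and 1, respectively. □

## VI. STABILITY AT EVERY LOAD

With a larger cutoff, captures last so long that a crude bound on the probability of starting one is enough. This bound holds for any number of empty queues.

**Theorem 4.** *For every $q\in(0,1)$ there is a constant $C$ with the following property. If $n\ge2$, $0<\varepsilon<1$, $\sum_i\lambda_i\le1-\varepsilon$ and*
$$Cn\ln n\,\ln(n/\varepsilon)\le K<\infty,\tag{19}$$
*then the network is stable.*

Proof: Let one queue, say that of node 1, be infinite, and let the others be arbitrary. By Lemma 2, it suffices to show that the long-run expected fraction of wasted slots is below $\varepsilon$.

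Choose an integer $2\le J\le C\ln n$ such that $Z=nq^{J/2}$ satisfies $2rZ^2/(1-q)\le1/4$. Put $T=\lfloor W^2/(8rn^2)\rfloor$. A node other than 1 is *low* if it is nonempty and its phase is below $J$. Note that a slot has no arrivals with probability at least $\varepsilon$.

Divide time into cycles. Each cycle consists of a *wait*, which ends with the next success of node 1, followed by a *run*.

During a run, whenever a low node is present, the next two slots form a *prescribed pair*, unless a pair is already in progress. The prescription is that no packet arrives in either slot, that exactly node 1 and the low nodes transmit in the first, and that node 1 alone transmits in the second. All other slots of the run are *free*. The run ends when a prescription is violated, when an upset of node 1 occurs in a free slot, or after $T$ slots.

*Length of a run.* Node 1 starts each pair in phase 0 or 1. The other nodes in phases $J$ and above are jointly silent with probability at least $1/2$. A pair with $k\ge1$ low nodes therefore goes as prescribed with probability at least
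$$\big(q^{J+3}(1-q)\varepsilon^2/4\big)^k.$$
Such a pair raises the phases of $k$ low nodes. No node other than 1 succeeds before the last slot of the run, so the values of $k$ sum to at most $nJ$.

Consider the modified process in which the prescriptions are always obeyed. Each of its run trajectories has true probability at least
$$p=\big(q^{J+3}(1-q)\varepsilon^2/4\big)^{nJ}$$
times its modified probability.

The proof of (1) applies to the modified process, with all sums restricted to free slots. In those slots only nodes in phases $J$ and above compete with node 1. Each spends on average at most $r^b$ free slots in phase $b<K$. Their total transmission probability does not increase during consecutive free slots, and every pair returns node 1 to phase 0. An upset thus has probability at most $2r(Z^2/(1-q)+\delta^2T)\le1/2$. Given the past, a true run therefore has expected length at least $pT/2$.

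*Waste in a cycle.* The last argument in the proof of Lemma 3 shows that a run wastes on average at most $r(nK+\delta T)+2nJ+1\le CnW$ slots.

After a wasted slot with no arrivals, every nonempty node is in phase 1 or higher. So each wasted slot is immediately followed by a success of node 1 with conditional probability at least $\varepsilon(1-q)^n/W$. A wait therefore wastes on average at most $W/(\varepsilon(1-q)^n)$ slots.

The runs of the cycles begun before time $t$ have total length at most $t+T$. The expected number of these cycles is thus at most $2(t+T)/(pT)$. It follows that the long-run expected fraction of wasted slots is at most
$$\frac2{pT}\Big(CnW+\frac W{\varepsilon(1-q)^n}\Big)\le\frac{Cn^3}{\varepsilon(1-q)^n\,p\,W}.$$
Since $\ln(1/p)\le Cn\ln n\,\ln(n/\varepsilon)$, this is below $\varepsilon$ when the constant in (19) is large enough. □

## VII. CONCLUSIONS

For any fixed retransmission factor and equal input rates, a finite cutoff of order $\ln n$ is necessary and sufficient for the maximum stable throughput of $K$-exponential backoff to approach 1. A finite cutoff of order $n\ln^2n$ stabilizes every fixed load below 1, however the load is divided among the nodes. The gain comes from long captures, so it is paid for in delay and short-term fairness.

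Three questions remain open. The first is whether a logarithmic cutoff stabilizes every load below $\theta$. The second is the smallest admissible $\kappa$, for which Theorem 1 gives only the lower bound $1/\ln(1/q)$. The third is the order of the mean delay.
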